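\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\QED}{\hfill{\bf Q.E.D.}\par\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Decomposing Nonconvex Problems with Many Blocks:\\ Acceleration, Optimal Rates, and Communication Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of communication $K$ agents need to find an $\epsilon$-stationary point of a separable nonconvex function under linear constraints. Let $L$ be the Lipschitz constant of the gradient and $\Delta$ the initial objective gap. The proximal primal dual algorithm (Prox-PDA) and its successors use $\cO(L\Delta/\epsilon^2)$ rounds. We give a decomposition method that uses $\cO(\sqrt{L\Delta}/\epsilon+\sqrt{\tau}\,L\Delta/\epsilon^2)$ rounds, where $\tau\le1$ is the largest leverage of a block in the constraint matrix. For the sharing problem $\tau=1/K$, so with many agents the optimal {\it convex} rate is attained without any convexity. The method solves nonconvex block subproblems globally. We then prove a matching lower bound for the sharing problem with any $K\ge3$ and large block dimension. It assumes no oracle model: it holds for all randomized protocols, with unlimited local computation and exponentially long messages. Finally, span methods that keep their subproblems strongly convex, as Prox-PDA does, need $\Omega(L\Delta/\epsilon^2)$ rounds for every $K$.
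\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{eq:P}
\min_{x=(x_1,\dots,x_K)}\ f(x):=\sum_{i=1}^K f_i(x_i),\quad {\rm s.t.}\ \ Ax:=\sum_{i=1}^KA_ix_i=b,
\end{align}
where each $f_i:\R^{d_i}\to\R$ is smooth, possibly nonconvex, and known only to agent $i$. The matrix $A$ may have any rank. Write $\cX$ for the feasible set. We measure stationarity by the optimality gap
\begin{align}\label{eq:Q}
Q(x):=\min_\mu\|\nabla f(x)+A^T\mu\|^2+L^2\,{\rm dist}^2(x,\cX).
\end{align}
Here $L$ is the Lipschitz constant of $\nabla f$. With $\Delta$ a bound on the initial objective gap, the difficulty of reaching $Q(x)\le\epsilon^2$ will be described by
\begin{align*}
\kappa:=\frac{L\Delta}{\epsilon^2},\qquad \tau:=\max_i\big\|A_i^T(AA^T)^\dagger A_i\big\|\le1 .
\end{align*}
We call $\tau$ the {\it leverage}. It measures how much of the constraint a single block controls.

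\subsection{Motivating Examples}
{\bf The Sharing Problem.} In resource allocation, the agents divide a vector of $d$ goods:
\begin{align}\label{eq:share}
\min_{x_i\in\R^d}\ \sum_{i=1}^Kf_i(x_i),\quad{\rm s.t.}\ \ \sum_{i=1}^Kx_i=b.
\end{align}
Here $\tau=1/K$, however large $d$ is. If $p$ is the average of the vectors $\nabla f_i(x_i)$, then
\begin{align}\label{eq:Qshare}
Q(x)=\sum_i\|\nabla f_i(x_i)-p\|^2+\frac{L^2}{K}\Big\|\sum_ix_i-b\Big\|^2 .
\end{align}
If the gap and the accuracy {\it per agent} are fixed, then $\kappa$ does not change as $K$ grows.

\smallskip\noindent{\bf General Coupling Constraints.} If $\|A_i\|\le1$ and the nonzero eigenvalues of $AA^T$ are at least $cK$, then $\tau\le1/(cK)$. At the other extreme, the consensus constraint $x_1=\dots=x_K$ has $\tau=1-1/K$, and our results give no gain for it.

\subsection{Literature Review}
Hong \cite{Hong} introduced Prox-PDA and proved that its optimality gap is $\cO(1/r)$ after $r$ iterations. Its proximal term both separates the blocks and makes their subproblems strongly convex. He noted that the rate is already tight for unconstrained first-order methods, and asked about randomized variants and about guarantees beyond stationarity. ADMM for nonconvex sharing was analyzed in \cite{HLR}. Later methods cover more general problems with the same order $\epsilon^{-2}$ \cite{JLMZ,ZL,ZGCL}. If $f+\frac\varrho2\|\cdot\|^2$ is convex, acceleration replaces $L$ by $\sqrt{L\varrho}$ in the leading term \cite{CDHS0,LOZ}. This gives nothing when $\varrho=L$.

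Lower bounds of order $\epsilon^{-2}$ are known for gradient oracles \cite{CDHS} and for span methods in consensus optimization \cite{SH}. The tight round bounds for convex problems in \cite{AS,Yar} also restrict local computation. Unrestricted protocols have been studied in terms of total bits for convex optimization \cite{TL} and local search \cite{BDN}, and in terms of rounds for discrete allocation \cite{ANRW}.

A separate line of work rests on the Shapley--Folkman lemma: problems with many blocks have a small duality gap \cite{AE}. Recent results and algorithms include \cite{Bon,DA,DPOSB,DX}. The closest to us is Bonnans et al.\ \cite{Bon}, who let agents choose probability distributions over bounded sets and then sample independently. We use this idea. These works approximate the optimal value up to an error floor. They do not give rates of convergence to stationary points.

The question we address is the following: {\it what is the best possible rate for decomposing \eqref{eq:P}, when agents may do anything they like with their own blocks?} We show that the answer is
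\begin{align*}
\Theta\big(\sqrt\kappa+\sqrt\tau\,\kappa\big)\ \mbox{ rounds},\qquad\mbox{that is,}\qquad Q\asymp L\Delta\Big(\frac1{r^2}+\frac{\sqrt\tau}{r}\Big).
\end{align*}
The upper bound (Theorem \ref{thm:upper}) holds for every $A$. The lower bound (Theorem \ref{thm:lower}) holds for \eqref{eq:share} with every $K\ge3$, against arbitrary protocols. Proposition \ref{prop:span} shows that the improvement is out of reach of span methods with strongly convex subproblems.

\section{The Proposed Algorithm}
Let $R:=A^T(AA^T)^\dagger A$, let $x^0\in\cX$, and let $\Pi z:=z-R(z-x^0)$ be the projection onto $\cX$. We first remove the constraint by setting
\begin{align*}
h_i(z_i):=\max_{x_i}\big\{f_i(x_i)-L\|x_i-z_i\|^2\big\},\qquad g(z):=L\|z-\Pi z\|^2,\qquad \Phi(z):=g(z)+\sum_ih_i(z_i).
\end{align*}
This is the forward-backward envelope \cite{TSP} written in the variable
\begin{align*}
z(x):=x-\nabla f(x)/(2L).
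\end{align*}
The map $x\mapsto z(x)$ acts blockwise. It is a $\frac32$-Lipschitz bijection with a $2$-Lipschitz inverse. In the new variable all nonconvexity is separable and all coupling is convex. Moreover $\nabla g(z)=A^T\mu$ for the multiplier $\mu=2L(AA^T)^\dagger(Az-b)$, so evaluating $\nabla g$ takes one round.

A {\it lottery} $\omega$ is a finitely supported probability measure. We write $\bar\omega$ for its mean and $\psi(\omega)$ for $\int\psi\,d\omega$. Algorithm 1 performs one proximal step over lotteries, using the conditional gradient sliding scheme of Lan and Zhou \cite{LZ}. It is applied to functions $\Phi'=g+\sum_ih_i'$, where $h_i'$ is $h_i$ plus a convex quadratic.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\centerline{\bf Algorithm 1. The Lottery Step ${\rm Step}(\Phi',c,\lambda,\delta)$}\smallskip
Set $\psi_i=h_i'+2\lambda\|\cdot-c_i\|^2$, $T=\lceil2\sqrt{L/\lambda}\rceil$ and $w^0=c$. Let $\nu_i^0$ be the point mass at $c_i$.

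For $t=1,\dots,T$, with $\theta_t=2/(t+1)$ and $\gamma_t=4L/t$:
\begin{enumerate}
\item Put $y^t=(1-\theta_t)\bar\nu^{t-1}+\theta_tw^{t-1}$. In one round, obtain $v^t$ with $\|v^t-\nabla g(y^t)\|^2\le\lambda\delta$.
\item Agent $i$ finds a lottery $\omega_i^t$, with mean $w_i^t$, such that for all $z_i$
\begin{align}\label{eq:local}
\ip{v_i^t+\gamma_t(w_i^t-w_i^{t-1})}{w_i^t-z_i}+\psi_i(\omega_i^t)-\psi_i(z_i)\le\delta/K .
\end{align}
\item Agent $i$ sets $\nu_i^t=(1-\theta_t)\nu_i^{t-1}+\theta_t\omega_i^t$.
\end{enumerate}
Draw $Z_i\sim\nu_i^T$ independently. In one more round, estimate $\Phi'(c)-\Phi'(Z)$ within $\delta$. Return $Z$ if the estimate is at least $\delta$, and $c$ otherwise.
\end{minipage}}\end{center}

To achieve \eqref{eq:local}, agent $i$ applies the Frank--Wolfe method to
\begin{align*}
H(\omega):=\ip{v_i^t}{\bar\omega}+\psi_i(\omega)+\tfrac{\gamma_t}2\|\bar\omega-w_i^{t-1}\|^2,
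\end{align*}
starting from the point mass at $c_i$. Given $\omega$, it sets $p=v_i^t+\gamma_t(\bar\omega-w_i^{t-1})$ and computes
\begin{align}\label{eq:lmo}
z^+\in\arg\min_z\ \psi_i(z)+\ip pz .
\end{align}
It stops if $\ip p{\bar\omega-z^+}+\psi_i(\omega)-\psi_i(z^+)\le\delta/K$. Otherwise it minimizes $H$ over mixtures of $\omega$ and the point mass at $z^+$, and repeats.

Problem \eqref{eq:lmo} has the form $\min_z h_i(z)+\frac\beta2\|z-u\|^2$. It is convex if $\beta\ge2L$. If $\beta<2L$, the identity $f_i(x)=\min_z\{h_i(z)+L\|x-z\|^2\}$ shows that it is solved by $z(x^+)$, where $x^+$ minimizes $f_i+\frac{\beta'}2\|\cdot-u\|^2$ and $1/\beta'=1/\beta-1/(2L)$. This is a block step of the kind used by Prox-PDA, except that the weight can be of order $\tau L$, far below $L$. The subproblem is then nonconvex and must be solved globally. That is realistic for low-dimensional or structured blocks, but can be intractable for general large ones.

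The outer loop uses the accumulative regularization of \cite{AZ,LOZ}. Constants are not optimized.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\centerline{\bf Algorithm 2. Accelerated Decomposition by Lotteries}\smallskip
Set $\lambda_0=\max\{\tau L,\epsilon^2/\Delta\}$ and $\lambda_k=4^k\lambda_0$. Let $\bar k$ be the first $k$ with $\lambda_k\ge L$.

Set $m_0=\lceil3\cdot10^5\lambda_0\Delta/\epsilon^2\rceil$, $m_k=32$ for $k\ge1$, and $\delta_k=16^{-k}\Delta/(4m_0)$.

Initialize $\Phi_0=\Phi$ and $c^{-1}=z(x^0)$. For $k=0,\dots,\bar k$:
\begin{enumerate}
\item Draw $j$ uniformly from $\{0,\dots,m_k-1\}$.
\item Starting from $c^{k-1}$, apply $c\leftarrow{\rm Step}(\Phi_k,c,\lambda_k,\delta_k)$ exactly $j$ times. Call the result $c^k$.
\item Set $\Phi_{k+1}=\Phi_k+8\lambda_k\|\cdot-c^k\|^2$.
\end{enumerate}
Put $\hat z=c^{\bar k}$. Output the point $x$ with $z(x)=\hat z$.
\end{minipage}}\end{center}

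\section{The Convergence Analysis}
The main point is that independent sampling feels only the diagonal blocks of the Hessian of $g$. A proximal term of size $\tau L$ therefore pays for the whole cost of convexification.

\subsection{The Assumptions}
\begin{itemize}
\item[A1.] Each $\nabla f_i$ is $L$-Lipschitz.
\item[A2.] A point $x^0\in\cX$ is given with $f(x^0)-\inf_{\cX}f\le\Delta$. The target accuracy satisfies $\kappa\ge1$.
\end{itemize}
A {\it protocol} is defined as follows. All agents know $A,b,x^0,L,\Delta,\epsilon$ and share random bits. In each round every agent broadcasts a message, which may depend in any way on its own function and on the earlier rounds. After the last round, agent $i$ outputs $x_i$.

\subsection{The Analysis Steps}
We begin by relating $\Phi$ to the original problem.

\begin{lemma}\label{lem:env}
The gradient of $\Phi$ is $4L$-Lipschitz. For every $x$, with $z=z(x)$,
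\begin{align*}
\nabla\Phi(z)=2L(x-\Pi z),\qquad Q(x)\le\|\nabla\Phi(z)\|^2,\qquad f(\Pi z)\le\Phi(z).
\end{align*}
If $x\in\cX$, then also $\Phi(z)\le f(x)$.
\end{lemma}
\pf Let $h=\sum_ih_i$. The problem defining $h(z)$ is strongly concave, with maximizer $x$. Hence $\nabla h(z)=2L(x-z)=\nabla f(x)$, which is $2L$-Lipschitz in $z$. Adding $\nabla g(z)=2L(z-\Pi z)$ gives the Lipschitz bound and the formula for $\nabla\Phi$. That formula also reads
\[\nabla\Phi(z)=(I-R)\nabla f(x)+2L(x-\Pi x).\]
The two terms are orthogonal, which gives the bound on $Q$. Using $\Pi z$ as a candidate in the definition of $h(z)$ gives $f(\Pi z)\le\Phi(z)$. Finally $h(z)=f(x)-L\|x-z\|^2$, and $g(z)\le L\|x-z\|^2$ when $x\in\cX$. \QED

\begin{lemma}\label{lem:round}
If $Z$ has independent, finitely supported blocks, then $\E g(Z)\le g(\E Z)+\tau L\,\E\|Z-c\|^2$ for every $c$.
\end{lemma}
\pf Put $Y=Z-\E Z$. By independence, $\E g(Z)-g(\E Z)=L\,\E\ip Y{RY}=L\sum_i\E\ip{Y_i}{R_{ii}Y_i}$. This is at most $\tau L\,\E\|Y\|^2\le\tau L\,\E\|Z-c\|^2$. \QED

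Define the {\it global} proximal gap
\[G_\lambda(c;\Phi'):=\sup_z\{\Phi'(c)-\Phi'(z)-\lambda\|z-c\|^2\}\ge0.\]
One call of Algorithm 1 realizes this gap in expectation, although $\Phi'+\lambda\|\cdot-c\|^2$ may be far from convex.

\begin{lemma}\label{lem:step}
Let $\lambda\ge\tau L$. The output $c^+$ of ${\rm Step}(\Phi',c,\lambda,\delta)$ satisfies $\Phi'(c^+)\le\Phi'(c)$ and
\[\E[\Phi'(c)-\Phi'(c^+)]\ge G_{4\lambda}(c;\Phi')-4\delta.\]
\end{lemma}
\pf Write $\psi=\sum_i\psi_i$ and $\Psi_t=g(\bar\nu^t)+\psi(\nu^t)$. Let $l_t\le g$ be the linearization of $g$ at $y^t$. We have $\bar\nu^t-y^t=\theta_t(w^t-w^{t-1})$ and $L\theta_t\le\gamma_t/2$. Since $\nabla g$ is $2L$-Lipschitz and $\psi$ is linear on lotteries,
\begin{align}\label{eq:a1}
\Psi_t\le(1-\theta_t)\Psi_{t-1}+\theta_t\Big[l_t(w^t)+\psi(\omega^t)+\tfrac{\gamma_t}2\|w^t-w^{t-1}\|^2\Big].
\end{align}
Fix $z$. Summing \eqref{eq:local} over $i$ shows that the bracket is at most
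\[g(z)+\psi(z)+\tfrac{\gamma_t}2\big(\|w^{t-1}-z\|^2-\|w^t-z\|^2\big)+\delta+\ip{\nabla g(y^t)-v^t}{w^t-z}.\]
The last term is at most $\delta/2+\lambda\|w^t-c\|^2+\lambda\|z-c\|^2$. Put $U=\Phi'(z)+3\lambda\|z-c\|^2+2\delta$ and $S_t=t(t+1)/2$. Multiplying \eqref{eq:a1} by $S_t$ and telescoping gives
\[S_t(\Psi_t-U)+2L\|w^t-z\|^2\le2L\|c-z\|^2+\lambda\sum_{s\le t}s\|w^s-c\|^2 .\]
Let $Z^t$ have independent blocks with laws $\nu_i^t=\sum_{s\le t}s\,\omega_i^s/S_t$. By Jensen's inequality the last sum is at most $S_t\E\|Z^t-c\|^2$. By Lemma \ref{lem:round}, $\E\Phi'(Z^t)\le\Psi_t-\lambda\E\|Z^t-c\|^2$. Therefore
\begin{align}\label{eq:a2}
S_t\big(\E\Phi'(Z^t)-U\big)+2L\|w^t-z\|^2\le2L\|c-z\|^2 .
\end{align}
Since $S_T\ge2L/\lambda$, we get $\E\Phi'(Z)\le\Phi'(z)+4\lambda\|z-c\|^2+2\delta$ for every $z$. The final test ensures $\Phi'(c)-\Phi'(c^+)\ge\max\{0,\Phi'(c)-\Phi'(Z)-2\delta\}$. Both claims follow. \QED

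In Algorithm 2 we have $\Phi_{k+1}(c^k)=\Phi_k(c^k)$, so the current value of the current objective never increases. Also $\Phi_k\ge\Phi\ge\inf_{\cX}f$. By Lemma \ref{lem:env}, every call of Algorithm 1 thus satisfies
\begin{align}\label{eq:gap}
\Phi'(c)\le f(x^0)\le\inf\Phi'+\Delta .
\end{align}
We use this to bound the local work and the required precision.

\begin{lemma}\label{lem:finite}
In each round of Algorithm 2, an agent solves \eqref{eq:lmo} at most ${\rm poly}(K,\kappa)$ times. Messages of $\cO(d\log(2dK\kappa\Gamma))$ bits suffice, where $d=\max_id_i$ and $\Gamma$ is any known bound on $1+\|\nabla f(x^0)\|/\sqrt{L\Delta}$.
\end{lemma}
\pf Rescale so that $L=\Delta=1$. Call a quantity {\it moderate} if it is bounded by a fixed polynomial in $K$ and $\kappa$. The numbers $1/\lambda$, $1/\delta$ and $T$ are moderate. Varying only block $i$ in \eqref{eq:gap}, and using $\lambda\ge\tau$, gives
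\begin{align}\label{eq:coer}
\tilde\psi(z):=\psi_i(z)-\psi_i(c_i)+\ip{\nabla_ig(c)}{z-c_i}\ge-1+\lambda\|z-c_i\|^2 .
\end{align}
In particular \eqref{eq:lmo} has a solution.

Suppose iterations $1,\dots,t-1$ have been completed. Then \eqref{eq:a2} with $z=c$, together with \eqref{eq:gap}, gives $\|w^s-c\|^2\le S_T(1+2\delta)/2$ for $s<t$. Hence $\|y^t-c\|$ and $\|v^t-\nabla g(c)\|$ are moderate. Up to an additive constant,
\[H(\omega)=\tilde\psi(\omega)+\ip{v_i^t-\nabla_ig(c)}{\bar\omega-c_i}+\tfrac{\gamma_t}2\|\bar\omega-w_i^{t-1}\|^2 .\]
This expression starts at a moderate value and never increases. By \eqref{eq:coer} and Jensen's inequality, both its total decrease and $\|\bar\omega-c_i\|$ are moderate. So is $\|p-\nabla_ig(c)\|$. Comparing $z^+$ with $c_i$ in \eqref{eq:lmo} and using \eqref{eq:coer}, we find that $\|z^+-c_i\|$ is moderate.

If the stopping test fails with value $a>\delta/K$, the line search decreases $H$ by at least $\min\{a/2,\ a^2/(2\gamma_t\|z^+-\bar\omega\|^2)\}$. The number of steps is therefore moderate.

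There is a moderate number of calls, so all points used lie at moderate distance from $z(x^0)$. The agents need only broadcast the blocks of $y^t-x^0$, $c-x^0$ and $Z-x^0$, and the numbers $h_i'(c_i)-h_i'(Z_i)$. These have size ${\rm poly}(K,\kappa,\Gamma)$. Euclidean accuracy $1/{\rm poly}(K,\kappa,\Gamma)$ meets the two tolerances in Algorithm 1. \QED

The next lemma controls the proximal gap of $\hat z$ at all scales at once.

\begin{lemma}\label{lem:scales}
There is a random variable $\xi$ with $\E\xi^2\le512\lambda_0\Delta/m_0$ such that $G_{12\lambda_k}(\hat z;\Phi)\le\xi^2/\lambda_k$ for all $0\le k\le\bar k$.
\end{lemma}
\pf Let $g_k=G_{4\lambda_k}(c^k;\Phi_k)$. By definition,
\begin{align}\label{eq:growth}
\Phi_{k+1}(z)\ge\Phi_{k+1}(c^k)-g_k+4\lambda_k\|z-c^k\|^2\quad\mbox{for all }z.
\end{align}
So stage $k$ starts within $g_{k-1}$ of $\inf\Phi_k$, where $g_{-1}:=\Delta$. Sum Lemma \ref{lem:step} over $m_k$ consecutive calls and recall that $j$ is uniform. This gives $\E g_k\le\E g_{k-1}/m_k+4\delta_k$, and by induction $\E g_k\le2\cdot16^{-k}\Delta/m_0$. Define $\xi=8\sum_k\sqrt{\lambda_kg_k}$. Minkowski's inequality gives the stated bound on $\E\xi^2$.

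Monotonicity gives $\Phi_{k+1}(\hat z)\le\Phi_{\bar k+1}(\hat z)\le\Phi_{k+1}(c^k)$. With \eqref{eq:growth} this yields
\[4\lambda_k\|\hat z-c^k\|^2\le g_k,\qquad\Phi_{k+1}(\hat z)\le\inf\Phi_{k+1}+g_k .\]
Consider the quadratic $\Phi_{k+1}-\Phi=\sum_{s\le k}8\lambda_s\|\cdot-c^s\|^2$. Its gradient at $\hat z$ has norm at most $\xi$, and its leading coefficient is at most $11\lambda_k$. Hence, for every $z$,
\[\Phi(\hat z)-\Phi(z)\le g_k+\xi\|z-\hat z\|+11\lambda_k\|z-\hat z\|^2\le\frac{\xi^2}{64\lambda_k}+\frac{\xi^2}{4\lambda_k}+12\lambda_k\|z-\hat z\|^2 .\]
\QED

\begin{theorem}\label{thm:upper}
Suppose [A1] and [A2] hold. Algorithm 2 uses
\[\cO\Big(\frac{\sqrt{L\Delta}}\epsilon+\sqrt\tau\,\frac{L\Delta}{\epsilon^2}\Big)\]
rounds, with an absolute constant. With probability at least $9/10$, its output $x$ has both of the following properties.
\begin{itemize}
\item {\bf (Stationarity).} $Q(x)\le\epsilon^2$.
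\item {\bf (A Global Inequality).} The feasible point $\hat x=\Pi\hat z$ satisfies $\|\hat x-x\|\le\epsilon/(2L)$ and
\begin{align}\label{eq:global}
f(\hat x)\le f(y)+31\epsilon\|y-x\|+27\tau L\|y-x\|^2+\epsilon^2/L\quad\mbox{for all }y\in\cX .
\end{align}
\end{itemize}
\end{theorem}
\pf Stage $k$ takes $\cO(m_k\sqrt{L/\lambda_k})$ rounds. The total is $\cO(m_0\sqrt{L/\lambda_0})=\cO(\sqrt{L\lambda_0}\,\Delta/\epsilon^2)$, which is the claimed bound.

By Markov's inequality, $56\xi^2\le\epsilon^2$ with probability at least $9/10$. Assume this holds. Since $\nabla\Phi$ is $4L$-Lipschitz, $G_\lambda(\hat z;\Phi)\ge\|\nabla\Phi(\hat z)\|^2/(8L+4\lambda)$. Lemma \ref{lem:scales} with $k=\bar k$ then gives $\|\nabla\Phi(\hat z)\|^2\le56\xi^2\le\epsilon^2$. By Lemma \ref{lem:env}, $Q(x)\le\epsilon^2$ and $\|\hat x-x\|\le\epsilon/(2L)$.

Now let $y\in\cX$ and $t=\|y-x\|$, so that $\|z(y)-\hat z\|\le3t/2$. Lemmas \ref{lem:env} and \ref{lem:scales} give, for each $k$,
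\[f(\hat x)-f(y)\le\Phi(\hat z)-\Phi(z(y))\le27\lambda_kt^2+\epsilon^2/\lambda_k .\]
If $\lambda_0t\le\epsilon$, take the largest $k\le\bar k$ with $\lambda_kt\le\epsilon$. The right side is then at most $31\epsilon t+\epsilon^2/L$. If $\lambda_0t>\epsilon$ and $\lambda_0=\tau L$, take $k=0$. In the remaining case $\epsilon t>\Delta$, and \eqref{eq:global} follows from $f(\hat x)\le\Phi(\hat z)\le f(x^0)$. \QED

For a general $\epsilon$-stationary point, \eqref{eq:global} holds only with a coefficient of order $L$ in place of $\tau L$. For the sharing problem, the output thus admits no substantial descent at slope much larger than $\epsilon$ within distance $K\epsilon/L$. Stationarity alone excludes such descent only within distance $\epsilon/L$.

\section{The Matching Lower Bound}
Algorithm 2 gains by doing more local work, so one may ask whether still more local work would gain more. It would not.

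\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge3$, $\kappa\ge C$, $n\ge2$ and $d\ge(K\kappa)^C\log n$. Consider any randomized protocol for \eqref{eq:share} in which each message has at most $n$ bits. Suppose that on every instance satisfying [A1], [A2] and $\|\nabla f(x^0)\|^2\le L\Delta$, it achieves $Q(x)\le\epsilon^2$ with probability at least $1/2$. Then it uses at least
\[c\Big(\frac{\sqrt{L\Delta}}\epsilon+\frac{L\Delta}{\sqrt K\,\epsilon^2}\Big)\]
rounds. This holds even if all $f_i$ are bounded below and the functions $f_1,\dots,f_{K-1}$ and $f_K+\frac L{2K}\|\cdot\|^2$ are convex.
\end{theorem}

The proof is given in Section \ref{sec:proof}. Two groups of convex agents hold the two halves of a pointer-chasing problem, encoded as options to convert one good into another. At any approximate stationary point, a price signal travels along the hidden path. Convex agents can carry the signal for about $\sqrt K$ steps before the tolerance $\epsilon$ may erase it. The one nonconvex agent then restores it, which uses up $\cO(K\epsilon^2/L)$ of the objective gap. The signal therefore travels about $\kappa/\sqrt K$ steps.

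The messages of Lemma \ref{lem:finite} satisfy the condition of Theorem \ref{thm:lower} once $d$ is large. The two theorems thus apply to the same model.

\begin{corollary}
Let $K\ge3$, $\kappa\ge C$ and $d\ge{\rm poly}(K,\kappa)$, and allow messages of $d^2$ bits. The optimal number of rounds for the class of sharing problems in Theorem \ref{thm:lower} is $\Theta(\sqrt\kappa+\kappa/\sqrt K)$. Taking $K=\lceil3/\tau\rceil$ shows that Theorem \ref{thm:upper} is optimal over constraints of leverage at most $\tau$, for every $\tau\in(0,1]$.
\end{corollary}

\section{Discussion: Strongly Convex Subproblems}
Consider \eqref{eq:share} with $b=0$ and $x^0=0$. Call a protocol a {\it span method} if agent $i$ forms vectors only by the following operations, each used any number of times per round:
\begin{itemize}
\item a linear combination of vectors that it has formed or received;
\item the gradient $\nabla f_i(u)$ at such a vector $u$;
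\item the minimizer of $f_i+\frac\beta2\|\cdot-u\|^2$ for such a vector $u$, with $\beta>L$.
\end{itemize}
This class contains Prox-PDA and its gradient variant with the separating choice $B^TB=KI-A^TA$ of the proximal matrix in \cite{Hong}.

\begin{proposition}\label{prop:span}
Let $K\ge2$ and let $\kappa$ exceed an absolute constant. There is an instance satisfying [A1] and [A2] on which every span method needs $\Omega(\kappa)$ rounds to reach $Q(x)\le\epsilon^2$. The implied constant does not depend on $K$.
\end{proposition}
\pf We adapt the chain of \cite{CDHS}. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Let $\Theta\ge0$ be smooth, with $\Theta'$ compactly supported, $-12\le\Theta'\le0$, and $\Theta'=-12$ on $[-20,20]$. For $u\in\R^J$, with the convention $u[0]=1$, put
\[f_i(u)=\tfrac12\|u\|^2-\sum_{0\le j<J,\ j\equiv i\ ({\rm mod}\ 2)}\Psi(u[j])\,\Theta(u[j+1]).\]
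We may take $L\ge1$ to be an absolute constant, and $\Delta=\cO(KJ)$.

Suppose all known vectors are supported on the first $k$ coordinates. For $i\equiv k$, the map $\nabla f_i$ preserves the span of the first $k+1$ coordinates. For other $i$ it preserves the span of the first $k$. Proximal steps preserve these spans too, being fixed points of the contractions $x\mapsto u-\nabla f_i(x)/\beta$. After fewer than $J-1$ rounds, the output therefore has $x_i[J]=0$ for all $i$.

Assume that such an output has $Q(x)\le\eta^2K$ with $\eta=1/10$. Let $p$ be the average gradient and $e_i=\nabla f_i(x_i)-p$. Coordinate $j$ of $\nabla f_i(x_i)$ is $x_i[j]+F_{ij}-G_{ij}$. Here $F_{ij}\in[0,12]$ comes from $\Theta'$ and vanishes unless $i\equiv j-1$. The term $G_{ij}\ge0$ comes from $\Psi'$ and vanishes unless $i\equiv j$ and $x_i[j]<\frac12$. Hence $G_{ij}\le(\frac12-p[j])_++\|e_i\|$.

Each parity class holds between $1/3$ and $2/3$ of the agents. Averaging over $i$ and using \eqref{eq:Qshare} gives
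\begin{align}\label{eq:chain}
\frac1K\sum_iF_{ij}-\frac23\Big(\frac12-p[j]\Big)_+-2\eta\ \le\ p[j]\ \le\ 8+\eta .
\end{align}
In particular $p[j]\ge-1-6\eta$.

Suppose $j=1$ or $p[j-1]\ge1$. At least $K/4$ agents have $i\equiv j-1$ and $\|e_i\|\le\frac12$. Each of them has $x_i[j-1]\ge\frac12$ and $|x_i[j]|\le20$, so $F_{ij}=12$. Then \eqref{eq:chain} gives $p[j]\ge2-6\eta\ge1$. By induction $p[J]\ge1$. But every agent $i\equiv J$ has last gradient coordinate $x_i[J]=0$. Thus $Q(x)\ge K/3$, a contradiction.

Since $L\Delta/(\eta^2K)=\cO(J)$, rescaling completes the proof. \QED

\section{Concluding Remarks}
The optimal rate for decomposing \eqref{eq:P} depends on the leverage of a single block. In the worst case, $K$ arbitrary smooth agents sharing a resource need no more rounds, up to a constant, than $K-1$ convex agents and one with negative curvature $L/K$. When $\kappa\ge K$, span methods with strongly convex subproblems lose a factor of order $\sqrt K$.

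Three limitations remain. We count rounds, and our bound on local work is only a crude polynomial number of global block solves. The lower bound requires high-dimensional blocks. It is also a worst-case statement for a given leverage, and some individual matrices $A$ are easier. It would be useful to know whether one block solve per round can attain the optimal rate.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof}
Fix integers $J\ge1$ and $\ell\ge4$ such that
\begin{align}\label{eq:regime}
J=1\quad\mbox{or}\quad\ell\ge\sqrt K .
\end{align}
Let $\eta\in(0,1)$ be a small absolute constant and $C_0\ge1$ a large one. Constants in $\cO(\cdot)$ are absolute and independent of $\eta$. For vectors, $\cO(\cdot)$ bounds the norm. Define
\begin{gather*}
D=J(\ell+1),\qquad\epsilon_0=\frac{\eta\sqrt K}{\ell},\qquad B=C_0(\sqrt K+\sqrt J),\\
\delta=\frac\eta{\ell^2},\qquad S=D+1+\frac{8KB^2}{\delta^2},\qquad\zeta=\frac{\delta^2}{4SB^2}.
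\end{gather*}
We build instances with $L=1$ and $\Delta\le KJ$ on which reaching $Q\le\epsilon_0^2$ takes at least $D-1$ rounds.

\step{Step 1 (A pointer game).} Take the complete $N$-ary tree of depth $D$. Each internal node $v$ points to a uniformly random child $\pi(v)$, independently. Player $o\in\{0,1\}$ owns the pointers at depths congruent to $o$ modulo $2$. The {\it true path} starts at the root $k_0$ and follows $k_{t+1}=\pi(k_t)$.

Suppose the players exchange simultaneous messages for $r\le D-2$ rounds, each message taking at most $2^{H/2}$ values. We claim that one of the two players cannot guess $k_D$ with probability above
\begin{align}\label{eq:pointer}
1/N+D\sqrt{H/N}.
\end{align}
This is the classical round elimination argument \cite{NW,MNSW}, which we include for completeness.

Fix the random bits. Simulate the protocol by $r+1$ alternating messages, starting with player $1$. Message $t$ contains what its sender says in rounds $t-1$ and $t$. The sender of message $t+1$ does not own $\pi(k_t)$. Let $M_t$ consist of the first $t$ messages and $k_0,\dots,k_t$. Let $Y_t$ be the pointer table of the subtree rooted at $k_t$. We show that $(M_t,Y_t)$ is within total variation $t\sqrt{H/N}$ of the {\it ideal law}, under which $Y_t$ is uniform and independent of $M_t$, for some law of $M_t$. This is clear for $t=0$.

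Given $M_t$, the two players' inputs are independent, because each value of $M_t$ defines a product set of inputs. So the conditional law of message $t+1$ given $(M_t,Y_t)$ depends only on $M_t$ and on the sender's part of $Y_t$. Extend this kernel arbitrarily to null events, keeping the same dependence, and apply it to the ideal law.

Under that law, the index of the child $\pi(k_t)$ is uniform. It is independent of $M_t$, the new message and the $N$ child subtables. These subtables are independent given $M_t$, so their conditional mutual informations with the message sum to at most $H$. By Pinsker's and Jensen's inequalities, $(M_{t+1},Y_{t+1})$ is then within $\sqrt{H/N}$ of an ideal law. Kernels do not increase total variation, which completes the induction.

Finally, a guess of $k_D$ includes a guess of the index of the child $\pi(k_{r+1})$. Treat the guess of the player who does not own this pointer as message $r+2$. Under an ideal law it is correct with probability $1/N$. This proves \eqref{eq:pointer}.

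\step{Step 2 (The instance).} Call a node {\it $o$-consistent} if the path from the root to it follows every pointer of player $o$ that it meets. Let $\cE_o$ be the set of edges $(v,\pi(v))$ where $v$ is $o$-consistent and player $o$ owns $\pi(v)$. Player $o$ knows $\cE_o$.

The edges in $\cE_o$ are pairwise disjoint, and both endpoints of each are $o$-consistent. A node that is consistent for both players lies on the true path. Hence {\it $\cE_0\cup\cE_1$ consists of the true path and isolated edges}. We call the isolated edges {\it decoys}.

Independently of $\pi$, fix unit vectors $c_v\in\R^q$, one per node, with $|\ip{c_v}{c_{v'}}|\le\zeta$ for $v\ne v'$. Random sign vectors show that $q=\cO(\zeta^{-2}D\log N)$ suffices. Let $\iota_{j,t}:\R^q\to\R^d$, for $1\le j\le J$ and $0\le t\le\ell+1$, be isometries with orthogonal ranges. The ranges with a given $j$ form {\it line $j$}.

Put $\alpha_0=\alpha_{\ell+1}=\ell^{-1/2}$, and $\alpha_t=1$ for $1\le t\le\ell$. For an edge $e=(v,\pi(v))$, write the depth of $v$ as $(j-1)(\ell+1)+t$ with $0\le t\le\ell$, and set
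\[w_e=\alpha_t\,\iota_{j,t}c_v-\alpha_{t+1}\,\iota_{j,t+1}c_{\pi(v)}.\]
Split agents $1,\dots,K-1$ into groups $I_0,I_1$, each of size at least $K/4$. For $i\in I_o$ define
\[f_i(x)=\max_{p\in\cC_o}\big\{\ip px-\tfrac12\|p\|^2\big\},\qquad\cC_o=\{p:\ \|p\|\le B,\ \ip{w_e}p\le\delta\ \ \forall e\in\cE_o\}.\]
This function is convex and nonnegative. Its gradient is the projection onto $\cC_o$.

The last function does not depend on $\pi$. For $y=(y_1,\dots,y_{J-1})$ with $y_j\in\R^q$, let $Vy=\sum_j(\iota_{j,\ell+1}-\iota_{j+1,0})y_j$, so that $V^TV=2I$. Define
\[f_K(x)=\min_y\Big\{\tfrac12\|x-KVy\|^2+K\sum_j\rho(y_j)\Big\},\qquad\rho(u)=-\tfrac12\|u\|^2+(\|u\|-1)_+^2 .\]
We have $\rho\ge-1$ and
\begin{align}\label{eq:rho}
\nabla\rho(u)=\gamma(u)u,\qquad\gamma(u)=1-\frac2{\max\{1,\|u\|\}}\in[-1,1].
\end{align}
The function $f_K$ is the Moreau envelope of a $\frac1{2K}$-weakly convex function. It is therefore $\frac1K$-weakly convex, and its gradient is $1$-Lipschitz.

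Let $x_i^0=\iota_{1,0}c_{k_0}$ for all $i$, and $b=\sum_ix_i^0$. Then $f(x^0)\le K/2$ and $f\ge-K(J-1)$, so $\Delta\le KJ$. Since $\nabla f(0)=0$, we also have $\|\nabla f(x^0)\|^2\le K$.

\step{Step 3 (Only a few edges carry flow).} Let $x$ be any point with $Q(x)\le\epsilon_0^2$. Put $p_i=\nabla f_i(x_i)$ and $p=\frac1K\sum_ip_i$, so that $\sum_i\|p_i-p\|^2\le\epsilon_0^2$. The origin is interior to $\cC_o$. Hence, for $i\in I_o$,
\[x_i=(1+s_i)p_i+\sum_{e\in\cE_o}a_{ie}w_e,\qquad s_i,a_{ie}\ge0.\]
Here $s_i>0$ only if $\|p_i\|=B$, and $a_{ie}>0$ only if $\ip{w_e}{p_i}=\delta$. For the last agent, with $y$ the minimizer defining $f_K(x_K)$,
\begin{align}\label{eq:last}
x_K=p_K+KVy,\qquad\nabla\rho(y_j)=(V^Tp_K)_j .
\end{align}
Set $s_K=0$, and set all undefined $a_{ie}$ to zero.

If $a_{ie}>0$ for $k$ edges $e$, then summing their constraints gives $k\delta\le B\sqrt{2k+2\zeta k^2}$. So $k\le4B^2/\delta^2$. Let $\cE$ consist of the true edges and all edges with some $a_{ie}>0$. These have at most $S$ endpoints.

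Let $U$ be the matrix whose columns are the vectors $c_v$ of these endpoints. Then $\|U^TU-I\|\le S\zeta$. The matrix $\hat U=U(U^TU)^{-1/2}$ has orthonormal columns $\hat c_v$, and $\|U-\hat U\|\le S\zeta$. Define $\hat w_e$ by using $\hat c$ in place of $c$. Let $W$ and $\hat W$ have columns $w_e$ and $\hat w_e$, for $e\in\cE$.

A decoy column of $\hat W$ has norm at least $1$ and is orthogonal to all other columns. On one line, coefficients $a_0,\dots,a_\ell$ on the true edges produce the orthonormal coordinates
\[\ell^{-1/2}a_0,\quad a_1-a_0,\quad\dots,\quad a_\ell-a_{\ell-1},\quad-\ell^{-1/2}a_\ell.\]
By Cauchy--Schwarz, each $|a_t|$ is at most $\sqrt{2\ell}$ times the norm of this list. Thus $\|a\|/(2\ell)\le\|\hat Wa\|\le2\|a\|$ for every $a$. Since $\|W-\hat W\|\le2S\zeta$, we obtain
\begin{align}\label{eq:W}
\|W-\hat W\|\le\delta/B,\qquad\|a\|/(4\ell)\le\|Wa\|\le3\|a\| .
\end{align}

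From now on let $a=\frac1K\sum_ia_i$, and let $a_\cD$ be its restriction to a set $\cD\subseteq\cE$. We have $\ip{Wa_{i,\cD}}{p_i}\ge0$. Nonnegativity of the flows gives $\sum_i\|a_{i,\cD}\|^2\le K^2\|a_\cD\|^2$. By Cauchy--Schwarz,
\begin{align}\label{eq:comp}
\ip{Wa_\cD}p\ge-\frac1K\sum_i\|Wa_{i,\cD}\|\,\|p_i-p\|\ge-3\epsilon_0\|a_\cD\| .
\end{align}

\step{Step 4 (The ball constraint is inactive).} The feasibility term in \eqref{eq:Qshare} gives
\begin{align}\label{eq:market0}
\frac1K\sum_i(1+s_i)p_i+Vy+Wa=\iota_{1,0}c_{k_0}+\cO(\eta/\ell).
\end{align}
Let $\Lambda=1+\frac1K\sum_is_i$ and $Z=\sqrt K+\sqrt J$. The first term of \eqref{eq:market0} equals $\Lambda p+\cO(\Lambda\epsilon_0)$. By \eqref{eq:rho} and \eqref{eq:last}, $y=V^Tp+\cO(Z)$. Hence
\[Wa=-\Lambda p-VV^Tp+\cO(\Lambda Z).\]
Take the inner product with $p$. Using \eqref{eq:W}, \eqref{eq:comp} and $\ell\epsilon_0\le Z$, we get
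\[\Lambda\|p\|^2\le\cO(\Lambda Z\|p\|)+12\ell\epsilon_0\|Wa\|=\cO\big(\Lambda Z(\|p\|+Z)\big).\]
So $\|p\|=\cO(Z)$, with a constant independent of $C_0$. For large $C_0$ this forces $\|p_i\|<B$ and $s_i=0$ for all $i$. It also gives $\|a\|=\cO(\ell B)$.

Put $y_0=c_{k_0}$ and $y_J=0$. By \eqref{eq:W}, equation \eqref{eq:market0} becomes
\begin{align}\label{eq:market}
p+\hat Wa=\sum_{j=1}^J\big(\iota_{j,0}y_{j-1}-\iota_{j,\ell+1}y_j\big)+\cO(\eta).
\end{align}

\step{Step 5 (A line carries the signal).} Let $p^o$ be the average of $p_i$ over $i\in I_o$. Then $p^o\in\cC_o$ and $\|p^o-p\|\le2\eta/\ell$. For a true edge $e\in\cE_o$ we thus have
\[\ip{\hat w_e}p\le2\delta+\ip{\hat w_e}{p-p^o}.\]
The vectors $\hat w_e$ of one player are orthogonal. By Bessel's inequality and Cauchy--Schwarz, the sum of $\ip{\hat w_e}p_+$ over the true edges of one line is $\cO(\eta/\sqrt\ell)$.

Let $u_{j,t}$ be the vector $\hat c_v$ of the true node $v$ at depth $(j-1)(\ell+1)+t$. Note that $u_{j,\ell+1}=u_{j+1,0}$. Define
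\[\phi_{j,t}=\sqrt\ell\,\alpha_t\ip{\iota_{j,t}u_{j,t}}p,\qquad\sigma_j=\ip{u_{j+1,0}}{y_j}\ \ (0\le j<J),\qquad\sigma_J=0.\]
Each difference $\phi_{j,t}-\phi_{j,t+1}$ equals $\sqrt\ell\ip{\hat w_e}p$ for the corresponding true edge. Hence $\phi_{j,s}\le\phi_{j,t}+\cO(\eta)$ whenever $s\le t$.

The vector $\sum_t(\sqrt\ell\,\alpha_t)^{-1}\iota_{j,t}u_{j,t}$ has norm $\sqrt3$ and is orthogonal to every column of $\hat W$. Its inner product with \eqref{eq:market} gives
\[\phi_{j,0}+\frac1\ell\sum_{t=1}^\ell\phi_{j,t}+\phi_{j,\ell+1}=\sigma_{j-1}-\sigma_j+\cO(\eta).\]
Consequently
\begin{align}\label{eq:line}
\phi_{j,0}-\cO(\eta)\ \le\ \frac{\sigma_{j-1}-\sigma_j}3\ \le\ \phi_{j,\ell+1}+\cO(\eta).
\end{align}

\step{Step 6 (The nonconvex agent restores the signal).} We claim that $\sigma_j\ge\frac12$ for all $j<J$. First, $\sigma_0\ge1-S\zeta\ge\frac12$. So assume $J\ge2$. Then $\epsilon_0\le\eta$ by \eqref{eq:regime}.

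Fix $1\le j<J$, put $u=u_{j+1,0}$, and write $y_j=\sigma_ju+y_j^\perp$. Let $\cD\subseteq\cE$ be either the set of decoys in the last position of line $j$, or the set of decoys in the first position of line $j+1$. Take the inner product of \eqref{eq:market} with $\hat Wa_\cD$. Decoy columns are orthogonal to all others, so \eqref{eq:W} and \eqref{eq:comp} give
\[\|a_\cD\|^2\le\|\hat Wa_\cD\|^2\le\big(\ell^{-1/2}\|y_j^\perp\|+\cO(\eta)\big)\|a_\cD\| .\]
Next, subtract component $(j+1,0)$ of \eqref{eq:market} from component $(j,\ell+1)$. By \eqref{eq:last} and $\|p_K-p\|\le\eta$,
\[(\gamma(y_j)+2)\,y_j=\theta u+\chi+\cO(\eta).\]
Here $\theta\ge0$ comes from the two true edges. The vector $\chi\perp u$ comes from the two sets of decoys, and the previous bound gives $\|\chi\|\le\frac2\ell\|y_j^\perp\|+\cO(\eta)$. Since $\gamma+2\ge1$ and $\ell\ge4$, we conclude that
\begin{align}\label{eq:ray}
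\|y_j^\perp\|=\cO(\eta),\qquad\sigma_j\ge-\cO(\eta).
\end{align}

Finally, the component of \eqref{eq:last} along $u$, combined with \eqref{eq:line}, gives
\[\gamma(y_j)\sigma_j=\phi_{j,\ell+1}-\phi_{j+1,0}+\cO(\eta)\ge\frac{\sigma_{j-1}-2\sigma_j+\sigma_{j+1}}3-\cO(\eta).\]
Suppose $\sigma_{j-1}\ge\frac12>\sigma_j$. By \eqref{eq:ray} we have $\|y_j\|\le1$, so $\gamma(y_j)=-1$. The last display then reads $\sigma_{j-1}+\sigma_j+\sigma_{j+1}\le\cO(\eta)$. For small $\eta$ this contradicts \eqref{eq:ray}. The claim follows by induction.

\step{Step 7 (Decoding).} By Step 6 and \eqref{eq:line}, $\phi_{J,\ell+1}\ge\frac16-\cO(\eta)$. For small $\eta$, it follows that
\[\ip{\iota_{J,\ell+1}c_{k_D}}{p^o}\ge\tfrac18\quad\mbox{for both }o=0\mbox{ and }o=1.\]
If $k$ leaves satisfy this inequality in place of $k_D$, then $k/8\le B\sqrt{k+\zeta k^2}$, so $k\le128B^2$.

Now take a protocol with $r\le D-2$ rounds that reaches $Q\le\epsilon_0^2$ with probability at least $1/2$. Let player $o$ simulate the group $I_o$, and let player $0$ also simulate agent $K$. Each player computes its $p^o$ and picks a random leaf from its list. Each then guesses $k_D$ with probability at least $1/(256B^2)$. This contradicts \eqref{eq:pointer} if we take
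\[H=2K(n+1),\qquad N=\lceil(1024DB^2)^2H\rceil.\]
Hence $r\ge D-1\ge J\ell$. The construction works in any dimension $d\ge J(\ell+2)q$, and this threshold is at most ${\rm poly}(K,J,\ell)\log n$.

It remains to rescale. Replace $f(x)$ by $Ls^2f(x/s)$, and $(x^0,b)$ by $(sx^0,sb)$, where $s=\epsilon/(L\epsilon_0)$. The objective gap becomes at most $J\ell^2\epsilon^2/(\eta^2L)$. So the instance belongs to the required class whenever $J\ell^2\le\eta^2\kappa$.

The choice $J=1$, $\ell=\lfloor\eta\sqrt\kappa\rfloor$ gives $r=\Omega(\sqrt\kappa)$. The choice $\ell=\max\{4,\lceil\sqrt K\rceil\}$, $J=\lfloor\eta^2\kappa/\ell^2\rfloor$ gives $r=\Omega(\kappa/\sqrt K)$, provided $J\ge1$. If this $J$ is zero, then $\kappa$ is at most a constant times $K$, and the first bound already implies the second. \QED

\end{document}
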